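\documentclass[10pt]{article}
\usepackage[total={6in,9.5in]}{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\def\R{\mathbb{R}}
\def\bH{\mathbb{H}}
\def\bM{\mathbb{M}}
\def\bS{\mathbb{S}}
\def\bL{\mathbb{L}}
\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\cD{\mathcal{D}}
\def\cG{\mathcal{G}}
\def\cP{\mathcal{P}}
\def\cR{\mathcal{R}}
\def\cT{\mathcal{T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{What Cascading Denoisers Gains: A Geometric-Mean Law for Plug-and-Play Recovery from Gaussian Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hyperspectral images are structured across pixels and across bands. A simple way to use both structures in plug-and-play reconstruction is to cascade a spatial and a spectral denoiser. Existing plug-and-play theory shows that such cascades can converge, but not that the second denoiser helps. We quantify the gain for Gaussian compressive measurements and cascades of a fixed number of self-guided projections, such as segment averaging, group thresholding and principal component truncation. The scene is assumed to satisfy all the structures exactly.

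Let $D$ be the dimension retained by the first stage, and $d\le D$ the complexity of the joint model. The first stage alone needs $D$ measurements. We prove that the cascade converges linearly to the true scene, for all scenes and initializations, from $O(\sqrt{Dd})$ noiseless measurements, and that it is stable under Gaussian noise. For sparse and low-rank stages in nondegenerate dimensions, this order is also necessary for the error to decrease at every step. For a scene and a starting point fixed in advance, $O(d+\sqrt{Dh})$ measurements suffice, where $h\le d$ is the complexity of the guides. For $L$ bands, spectral rank $r$ and $k\ge rL$ quadtree segments, this is $O(k(r+\sqrt L))$, which is optimal when $r\ge\sqrt L$. For tensors of order $q\ge2$, side $n$ and Tucker rank $r$, it is $O(r^q+rn^{q/2})$. None of the bounds involves a condition number.
\end{abstract}

\section{Introduction}

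A hyperspectral image has two kinds of redundancy. Its bands share the same edges and regions, and its spectra lie near a subspace of low dimension. Each kind is easy to exploit alone. Exploiting both is harder, because projecting onto the joint model is a combinatorial problem.

Plug-and-play (PnP) reconstruction offers a shortcut: apply one denoiser for each structure, in sequence, after every gradient step. Kumar, Unni and Chaudhury~\cite{hydefuse} take this route in their fusion algorithm HyDeFuse. They prove that their cascade of two frozen kernel denoisers gives a contraction, and they observe that it outperforms either component. We ask whether the benefit of cascading can be proved, and how large it is.

\subsection{Literature review}

\emph{PnP with linear denoisers.} Contraction results for frozen filters appear in~\cite{hydefuse,sinha,ssd}. They concern the distance to a fixed point, which need not be the true image. Exact recovery with a fixed linear denoiser is studied in~\cite{gavaskar}, for images in the range of that denoiser.

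\emph{Sparse and low-rank matrices.} This model was proposed for compressive hyperspectral imaging in~\cite{golbabaee}. Oymak et al.~\cite{oymak} proved that combining the two associated norms needs, in order, as many Gaussian measurements as the better norm alone. We call this the convex barrier. Nonconvex methods do better from a good starting point~\cite{lee,eisenmann,kummerle}, and~\cite{lee} computes one when a few rows dominate. The cascade of row thresholding and rank truncation is used in~\cite{eisenmann}, where the convergence analysis is local. Near-optimal counts are also known for specially nested measurements~\cite{bahmani}. The obstacles to a global analysis of thresholding methods are discussed in~\cite{foucart}.

\emph{Tensors.} For order $q$, side $n$ and Tucker rank $r$, the sum of nuclear norms needs order $rn^{q-1}$ measurements, and a square unfolding succeeds with $O(r^{\lfloor q/2\rfloor}n^{\lceil q/2\rceil})$~\cite{mu}. Iterative hard thresholding is analyzed in~\cite{rauhut} under an unverified assumption that every truncation is nearly as good as an exact projection. The guarantee in~\cite{goulart} for sequential truncation avoids this assumption, but needs the count of a single mode. Spectrally initialized methods reach the exponent $n^{q/2}$, with counts that grow with the condition number of the tensor~\cite{han,tong,luo}.

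\subsection{Motivation}

The usual analysis of projected gradient descent needs a projection that is exact, or nearly so~\cite{blumensath}. A cascade can miss the best approximation by a constant factor. However, the error that a gradient step passes to the denoiser is far from arbitrary. It deposits almost the same energy in every candidate subspace of a given dimension. When a stage compares two candidates, this common energy cancels, and only its fluctuation remains.

For independent noise, this cancellation is familiar from diagonal thresholding~\cite{johnstone} and tensor SVD~\cite{zhangxia}, and we borrow the idea from there. In PnP the error depends on the measurement operator and on all earlier choices of the denoiser. We control the fluctuation despite this dependence.

\subsection{Contribution}

We consider $m$ Gaussian measurements of a scene in the joint model, and cascades of self-guided projections. The numbers $D,d,h$ are defined in~\eqref{eq:dims}.

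\begin{enumerate}
\item \textbf{Global recovery.} If $m\gtrsim d+\sqrt{Dd}$, PnP converges linearly to the ground truth, up to a noise floor, for all scenes and initializations (Theorem~\ref{thm:upper}). This beats the convex barrier by a polynomial factor.

\item \textbf{Sharpness.} For sparse and low-rank stages in nondegenerate dimensions, with $d$ small compared to $D$ and $m$, the squared worst-case contraction factor has exact order $\sqrt{Dd}/m$ (Theorem~\ref{thm:lower}). So $\sqrt{Dd}$ is the threshold for a steadily improving PSNR, which is the notion of stability in~\cite{hydefuse}.

\item \textbf{A fixed scene.} If the scene and the initialization are fixed in advance, $m\gtrsim d+\sqrt{Dh}$ suffices (Theorem~\ref{thm:fixed}). The same measurements are reused at every iteration. In some regimes this count matches the number of unknowns.
\end{enumerate}

\subsection{Organization}

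Sections~\ref{sec:back} and~\ref{sec:algo} describe the model and the algorithm. The theorems are proved in Section~\ref{sec:analysis} and applied in Section~\ref{sec:apps}. The supporting results are proved in the Appendix.

\section{Background}
\label{sec:back}

\subsection{Forward Model}

Images are elements of $\bH=\R^{n_1}\otimes\cdots\otimes\R^{n_q}$, with the Euclidean inner product. For hyperspectral images, $q=2$ and the modes index pixels and bands. We observe
\begin{equation}
\label{eq:model}
y=\cA\bar X+\sigma w .
\end{equation}
Here $\cA:\bH\to\R^m$ has independent $N(0,1/m)$ entries, $w\sim N(0,I_m)$ is independent of $\cA$, and $\sigma\ge0$.

\subsection{Image Model}

For each mode $j$, let $\cP_j$ be a family of orthogonal projections on $\R^{n_j}$, all of the same rank $r_j\ge1$. We allow two types of family:
\begin{itemize}
\item[(i)] any nonempty finite family, for which we put $h_j=\log|\cP_j|$;
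\item[(ii)] the family of all projections of rank $r_j$, for which we put $h_j=n_jr_j$.
\end{itemize}
A member of $\cP_j$ acts on $\bH$ along mode $j$, so projections on different modes commute. Define
\[
\cR=\{P_1\cdots P_q:\ P_j\in\cP_j\},\qquad \bM=\bigcup_{R\in\cR}\ran R .
\]
We assume throughout that $\bar X\in\bM$. The projections that fix $\bar X$ are unknown. The relevant dimensions are
\begin{equation}
\label{eq:dims}
p=r_1\cdots r_q,\qquad h=1+\sum_j h_j,\qquad d=p+h,\qquad D=r_1n_2\cdots n_q .
\end{equation}
Thus $p$ counts the coefficients once the projections are known, $h$ measures the freedom in the projections, and $D$ is the rank on $\bH$ of a member of $\cP_1$.

\subsection{Definitions and Notations}

The letters $c,C$ denote positive constants that depend only on $q$ and may change between lines. For an operator, $\|\cdot\|$ is the operator norm, and $\|\cdot\|_F$ is the Frobenius norm of its matrix on the whole image space. For $P,Q\in\cP_j$, the \emph{overlap} is $o(P,Q)=\tr(PQ)/r_j$, with the trace taken on $\R^{n_j}$.

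A set has \emph{entropy at most $\kappa$} if, for every $\epsilon\in(0,1]$, it contains an $\epsilon$-net of size at most $(e/\epsilon)^\kappa$.

We use four standard facts~\cite{vershynin}. Below, $g$ is a standard Gaussian vector and $x\ge1$. Each of the first three holds with probability at least $1-2e^{-x}$.
\begin{itemize}
\item[(F1)] If $\Pi$ projects onto a fixed subspace of dimension at most $s$, then $\|\Pi(I-\cA^*\cA)\Pi\|\le C(\sqrt{u/m}+u/m)$, where $u=s+x$.
\item[(F2)] For a fixed symmetric $B$, $|\ip{g}{Bg}-\tr B|\le C(\|B\|_F\sqrt x+\|B\|x)$.
\item[(F3)] A $1$-Lipschitz function of $g$ is within $\sqrt{2x}$ of its mean. The same holds for its median.
\item[(F4)] (Sudakov) If $v_1,\dots,v_J$ are at mutual distance at least $a$, then $\mathbb E\max_i\ip{v_i}{g}\ge ca\sqrt{\log J}$.
\end{itemize}

\section{Reconstruction Algorithm}
\label{sec:algo}

\subsection{Plug-and-Play Framework}

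We use PnP proximal gradient descent with the least-squares loss and unit step size:
\begin{equation}
\label{eq:pnp}
X_{t+1}=\cD\big(X_t-\cA^*(\cA X_t-y)\big),\qquad t\ge0 .
\end{equation}

\subsection{Cascaded Denoiser}

Each stage uses its own input as the guide, and selects the projection that retains the most energy. Given $Z_0=Z$, put
\begin{equation}
\label{eq:cascade}
Q_j\in\operatorname*{argmax}_{P\in\cP_j}\|PZ_{j-1}\|,\qquad Z_j=Q_jZ_{j-1},\qquad \cD(Z)=Z_q .
\end{equation}
All results hold for any way of breaking ties. Note that $\cD(Z)\in\bM$. The following stages run in polynomial time.

\begin{enumerate}
\item \emph{Segment averaging.} For a partition of the pixels into $k$ cells, let $P$ average over each cell. This is the kernel denoiser whose kernel is $1$ within cells and $0$ between them. It is symmetric and stochastic, and it is a projection of rank $k$. There are at most $e^k$ quadtree partitions with $k$ cells, and dynamic programming finds the best one.
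\item \emph{Sparse stage.} The family consists of all coordinate projections of rank $k$ in a fixed orthonormal basis, such as a wavelet basis. The stage keeps the $k$ slices of largest norm.
\item \emph{Low-rank stage.} The family is of type (ii). The stage truncates the SVD of the unfolding.
\end{enumerate}

\section{Convergence Analysis}
\label{sec:analysis}

\subsection{Error Recursion}

We first absorb the noise into the operator. Add to $\bH$ an orthogonal unit vector $\zeta$, and set $\cA\zeta=w/\sqrt m$. The extended $\cA$ still has independent $N(0,1/m)$ entries. All projections in the families are extended by zero on $\zeta$. On the extended space, define
\[
\cG=I-\cA^*\cA,\qquad E_t=X_t-\bar X,\qquad F_t=E_t-\nu\zeta,\qquad \nu=\sigma\sqrt m .
\]
Since $\cA X_t-y=\cA F_t$, the input of the denoiser in~\eqref{eq:pnp} is the $\bH$-component of $\bar X+\cG F_t$. The denoiser ignores $\zeta$, so
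\begin{equation}
\label{eq:rec}
X_{t+1}=\cD(\bar X+\cG F_t).
\end{equation}

The defect of the cascade, relative to an exact projection onto $\bM$, is described by the operators
\[
\cB=\Big\{\sum_{j=1}^q Q_1\cdots Q_{j-1}(Q_j-P_j):\ P_j,Q_j\in\cP_j\Big\}.
\]
Each summand is a difference of two orthogonal projections of equal rank, and that rank is at most $D$. Hence every $B\in\cB$ is symmetric and satisfies
\begin{equation}
\label{eq:B}
\tr B=0,\qquad \|B\|\le q,\qquad \operatorname{rank}B\le2qD,\qquad \|B\|_F\le2q\sqrt D .
\end{equation}

\begin{prop}
\label{prop:det}
Let $\bar X\in\bM$, let $\Xi$ be arbitrary, and put $E=\cD(\bar X+\Xi)-\bar X$. There is $B\in\cB$ such that
\[
\|E\|^2\le2\ip{E}{\Xi}+\ip{\Xi}{B\Xi}.
\]
\end{prop}

No singular value or smallest entry of $\bar X$ appears here. This is why our bounds are free of condition numbers.

\subsection{Constituent Operators}

Let $\bS$ be the set of unit vectors that lie in $\R\zeta+\ran R_1+\dots+\ran R_4$ for some $R_1,\dots,R_4\in\cR$. For $0<\eta\le1$, let
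\[
\cB_\eta=\{B\in\cB:\ \|B\|_F\le2q\eta\sqrt D\},
\]
so that $\cB_1=\cB$.

\begin{prop}
\label{prop:unif}
Let $m\ge d$ and fix $\eta\in(0,1]$. With probability at least $1-Ce^{-d}$, for all $S,S'\in\bS$ and $B\in\cB_\eta$,
\begin{align}
|\ip{S}{\cG S'}|&\le\delta:=C\sqrt{d/m},\label{eq:rip}\\
|\ip{\cG S}{B\cG S'}|&\le C\log^2(e/\eta)\,\frac{d+\eta\sqrt{Dd}}{m}.\label{eq:floor}
\end{align}
\end{prop}

Inequality~\eqref{eq:rip} is the usual restricted isometry property. Inequality~\eqref{eq:floor} expresses the cancellation. A subspace of dimension $D$ receives energy about $D/m$ from $\cG S$, but two such energies differ by much less.

\subsection{Linear Convergence}

\begin{thm}
\label{thm:upper}
Let $m\ge d$. With probability at least $1-Ce^{-d}$, simultaneously for all $\bar X\in\bM$, $X_0\in\bH$, $\sigma\ge0$ and $t\ge1$,
\begin{equation}
\label{eq:upper}
\|E_{t+1}\|^2\le C\big(d+\sqrt{Dd}\big)\Big(\frac{\|E_t\|^2}{m}+\sigma^2\Big).
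\end{equation}
This also holds for $t=0$ if $X_0\in\bM$.
\end{thm}

\begin{proof}
Take the event of Proposition~\ref{prop:unif} with $\eta=1$. Since $X_t,X_{t+1},\bar X\in\bM$, both $F_t$ and $E_{t+1}$ are multiples of elements of $\bS$. By~\eqref{eq:rec} and Proposition~\ref{prop:det},
\[
\|E_{t+1}\|^2\le2\delta\|E_{t+1}\|\|F_t\|+C\,\frac{d+\sqrt{Dd}}{m}\,\|F_t\|^2 .
\]
The first term on the right is at most $\frac12\|E_{t+1}\|^2+2\delta^2\|F_t\|^2$. Finally, $\|F_t\|^2=\|E_t\|^2+m\sigma^2$.
\end{proof}

In particular, suppose that $m\ge C(d+\sqrt{Dd})$ with $C$ large enough. Then
\[
\|E_{t+1}\|^2\le\tfrac14\|E_t\|^2+C\sigma^2(d+\sqrt{Dd}).
\]
The PSNR gains at least $3$~dB per iteration until the squared error is $O(\sigma^2(d+\sqrt{Dd}))$, and the error then stays at that level. For $\sigma=0$, the iterates converge linearly to $\bar X$.

\subsection{Sharpness}

For $\sigma=0$, define the contraction factor towards the ground truth by
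\[
\mu=\sup\big\{\|E_1\|/\|E_0\|:\ \bar X,X_0\in\bM,\ X_0\ne\bar X\big\}.
\]
To bound $\mu$ from below, we need a one-sided Sudakov inequality for energies.

\begin{lemma}
\label{lem:sud}
Let $\Pi_1,\dots,\Pi_J$ be orthogonal projections of rank $D$ with $\tr(\Pi_i\Pi_{i'})\le3D/4$ for $i\ne i'$. If $C\le\log J\le cD$, then with probability at least $1-2J^{-c}$,
\[
\max_i\|\Pi_ig\|^2\ge D+c\sqrt{D\log J}.
\]
\end{lemma}

Call the model \emph{nondegenerate} if every stage is sparse or low-rank, $n_j\ge5r_j$ for all $j$, and $r_j\le p/r_j$ for each low-rank stage. The last condition says that rank $r_j$ can be attained. A unit vector $X\in\ran(P_1\cdots P_q)$ is \emph{flat in mode $j$} if $\|QX\|^2=o(Q,P_j)$ for all $Q\in\cP_j$.

\begin{lemma}
\label{lem:pack}
Let the model be nondegenerate and $d\ge C$. For every $R\in\cR$ and every $j$, $\ran R$ contains a vector that is flat in mode $j$. Moreover, given $P\in\cP_1$, there are $J$ pairs $(S_i,P'_i)\in\bM\times\cP_1$, with $e^{cd}\le J\le e^d$, such that
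\[
\|S_i\|=1,\qquad PS_i=S_i,\qquad P'_iP=0,\qquad \ip{S_i}{S_{i'}}^2\,o(P'_i,P'_{i'})\le\tfrac12\quad(i\ne i').
\]
\end{lemma}

\begin{thm}
\label{thm:lower}
Let the model be nondegenerate, $C\le d\le cD$ and $m\ge Cd$. With probability at least $1-Ce^{-cd}$,
\[
c\,\frac{\sqrt{Dd}}{m}\le\mu^2\le C\,\frac{\sqrt{Dd}}{m}.
\]
\end{thm}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. Put $\tau=\sqrt{Dd}/m$. The hypotheses let us make both $\delta$ and $\delta^2/\tau=C\sqrt{d/D}$ as small as we need.

\emph{Step 1: an error that favours the wrong subspace.} Fix $P\in\cP_1$ and take the pairs of Lemma~\ref{lem:pack}. Put $\alpha_i=\|\cA S_i\|$ and $u_i=\cA S_i/\alpha_i$. Splitting $P\cG S_i$ along $S_i$ and its orthogonal complement gives
\[
\|P\cG S_i\|^2=(1-\alpha_i^2)^2+\alpha_i^2\chi_i/m,
\]
where $\chi_i$ is chi-squared with $D-1$ degrees of freedom.

For a constant $\theta\in(0,1)$, call $i$ good if $\chi_i\le D+\theta\sqrt{Dd}$. By (F2) and Markov's inequality, at least half of the indices are good, except with probability $Ce^{-c\theta^2d}$. By~\eqref{eq:rip}, we may also assume that $|\alpha_i^2-1|\le\delta$ for all $i$, and that $\ip{u_i}{u_{i'}}^2o(P'_i,P'_{i'})\le3/4$ for $i\neq i'$. These events depend only on $\cA P$, on which we now condition.

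The matrix $G=\sqrt m\,(I-P)\cA^*$ is standard Gaussian as a map into $\ker P$, and is independent of $\cA P$. The maps $\Pi_i:G\mapsto P'_iGu_iu_i^\top$ are orthogonal projections of rank $D$ on the Euclidean space of such matrices. They satisfy
\[
\tr(\Pi_i\Pi_{i'})=D\,o(P'_i,P'_{i'})\ip{u_i}{u_{i'}}^2,\qquad
\|P'_i\cG S_i\|^2=\alpha_i^2\|\Pi_iG\|_F^2/m .
\]
Lemma~\ref{lem:sud}, applied to the good indices, gives a good $i$ with $\|\Pi_iG\|_F^2\ge D+c_0\sqrt{Dd}$, except with probability $Ce^{-cd}$. Here $c_0\in(0,1)$ does not depend on $\theta$, so we may take $\theta=c_0/2$. Write $S=S_i$, $P'=P'_i$ and $\Xi=\cG S$. Then, for a constant $c_1>0$,
\begin{equation}
\label{eq:gap}
\|P'\Xi\|^2-\|P\Xi\|^2\ge(1-\delta)c_0\tau/2-\delta^2\ge4c_1\tau .
\end{equation}

\emph{Step 2: a scene hidden by this error.} Choose $R\in\cR$ with first factor $P$ and $RS=S$. Let $\bar X\in\ran R$ be a multiple of a vector that is flat in mode $1$. Choose its size and sign so that $\|\bar X\|^2=2c_1\tau$ and $\ip{\bar X}{\Xi}\le0$. Put $X_0=\bar X+S\in\bM$, so that $\|E_0\|=1$.

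The denoiser receives $Z=\bar X+\Xi$. By~\eqref{eq:gap}, $\|P'Z\|^2-\|PZ\|^2\ge2c_1\tau$. The projection $Q$ selected by the first stage does at least as well as $P'$. With $b=(Q-I)\bar X$, inequality~\eqref{eq:rip} therefore gives
\[
2c_1\tau\le\ip{Z}{(Q-P)Z}=-\|b\|^2+2\ip{b}{\Xi}+\ip{\Xi}{(Q-P)\Xi}\le\delta^2+\ip{\Xi}{(Q-P)\Xi}.
\]
Hence $\ip{\Xi}{(Q-P)\Xi}\ge c_1\tau$.

Choose the constant $\eta$, and then the bound on $d/D$, so small that the right side of~\eqref{eq:floor} is less than $c_1\tau$. Since $Q-P\in\cB$, on the event of Proposition~\ref{prop:unif} we must have $Q-P\notin\cB_\eta$. That is,
\[
2D\big(1-o(Q,P)\big)=\|Q-P\|_F^2>4q^2\eta^2D .
\]
Finally, $X_1\in\ran Q$ and $\bar X$ is a multiple of a flat vector, so
\[
\|E_1\|^2\ge\|b\|^2=\|\bar X\|^2\big(1-o(Q,P)\big)\ge c\tau .\qedhere
\]
\end{proof}

Thus, for $Cd\le m\le c\sqrt{Dd}$, some noiseless run loses PSNR in one step.

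\subsection{Recovery of a Fixed Scene}

The scene in Theorem~\ref{thm:lower} is chosen after $\cA$. Now fix $\bar X,X_0\in\bM$ in advance. Given $\cA$ and $w$, an iterate is determined by the projections selected so far. We can therefore take a union bound over these choices, and avoid one over the $p$ coefficients.

A \emph{seed} is one of the vectors
\[
\zeta,\qquad \frac{E_0}{\|E_0\|},\qquad \frac{Q_1\cdots Q_{j-1}(I-Q_j)\bar X}{\|(I-Q_j)\bar X\|}\quad(1\le j\le q,\ Q_i\in\cP_i),
\]
where fractions with zero denominator are omitted. A \emph{word of length $s\ge0$} is a vector $R^{(s)}\cG\cdots R^{(1)}\cG V$, where $V$ is a seed and $R^{(i)}\in\cR$.

\begin{prop}
\label{prop:words}
Fix $\bar X,X_0\in\bM$ and let $m\ge Cd$. With probability at least $1-Ce^{-h}$, inequality~\eqref{eq:rip} holds, and
\[
|\ip{\cG W}{B\cG W'}|\le C\,4^{-s-s'}\,\frac{d+\sqrt{Dh}}{m}
\]
for all $B\in\cB$, all $s,s'\ge0$, and all words $W,W'$ of lengths $s,s'$.
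\end{prop}

\begin{thm}
\label{thm:fixed}
Fix $\bar X,X_0\in\bM$ independently of $(\cA,w)$; for example, $X_0=0$. If $m\ge C(d+\sqrt{Dh})$, then with probability at least $1-Ce^{-h}$, for all $t\ge0$,
\[
\|X_t-\bar X\|\le2^{-t}\|X_0-\bar X\|+C\sigma\big(d+\sqrt{Dh}\big)^{1/2}.
\]
\end{thm}

\begin{proof}
For $t\ge1$, let $R_t=Q_1\cdots Q_q$ be the product selected in computing $X_t$, and put $b_t=(R_t-I)\bar X$. Put $b_0=E_0$. By~\eqref{eq:rec}, $E_t=b_t+R_t\cG F_{t-1}$. This sum is orthogonal, so $\|b_t\|\le\|E_t\|$. Unrolling the recursion gives
\begin{equation}
\label{eq:unroll}
F_t=\sum_{s=0}^tR_t\cG\cdots R_{t-s+1}\cG\,(b_{t-s}-\nu\zeta).
\end{equation}

For $t\ge1$ we have $b_t=-\sum_jQ_1\cdots Q_{j-1}(I-Q_j)\bar X$. Also $\|(I-Q_j)\bar X\|\le\|b_t\|$, because $\ran R_t\subset\ran Q_j$. So, for every $t\ge0$, the vector $b_t-\nu\zeta$ is a combination of seeds whose absolute coefficients sum to at most $q\|E_t\|+\nu$. The $s$th term of~\eqref{eq:unroll} is the corresponding combination of words of length $s$.

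Put $M_t=\sum_{s=0}^t4^{-s}(\|E_{t-s}\|+\nu)$, and note that $\|F_t\|\le M_t$. Propositions~\ref{prop:det} and~\ref{prop:words} give
\[
\|E_{t+1}\|^2\le2\delta\|E_{t+1}\|M_t+C\,\frac{d+\sqrt{Dh}}{m}\,M_t^2 .
\]
Therefore $\|E_{t+1}\|\le\epsilon M_t$, where $\epsilon^2=C(d+\sqrt{Dh})/m$. The hypothesis on $m$ ensures that $\epsilon\le1/4$.

We claim that $\|E_t\|\le2^{-t}\|E_0\|+2\epsilon\nu$. This is clear for $t=0$. If it holds up to $t$, then
\[
\|E_{t+1}\|\le\epsilon\Big(2\cdot2^{-t}\|E_0\|+\tfrac43(1+2\epsilon)\nu\Big)\le2^{-t-1}\|E_0\|+2\epsilon\nu .
\]
Substituting $\nu=\sigma\sqrt m$ completes the proof.
\end{proof}

\section{Applications}
\label{sec:apps}

\subsection{Hyperspectral Images}

Consider $N$ pixels and $L$ bands. Apply a spatial stage of rank $k$, followed by a spectral stage of rank $r$, and suppose that $k\ge rL$. For quadtree averaging, $D=kL$, $h=O(k)$ and $d\asymp kr$. For the sparse stage the same holds up to a factor $\log(eN/k)$. Table~\ref{tab} lists the resulting counts.

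\begin{table}[h]
\centering
\begin{tabular}{|l|c|}
\hline
Method & Order of $m$\\
\hline
Either denoiser alone (necessary) & $\min(kL,rN)$\\
Row-sparsity and nuclear norms combined (necessary,~\cite{oymak}) & $\min(kL,rN)$\\
Cascade, all scenes (sufficient, Theorem~\ref{thm:upper}) & $k\sqrt{rL}$\\
Cascade, fixed scene (sufficient, Theorem~\ref{thm:fixed}) & $k(r+\sqrt L)$\\
Any method (necessary) & $kr$\\
\hline
\end{tabular}
\caption{Measurements for exact recovery when $k\ge rL$. Logarithms are omitted for the sparse stage; none occur for quadtrees. The second row concerns sparse scenes with comparable row norms and comparable singular values.}
\label{tab}
\end{table}

The first row is elementary. If $m$ is less than the rank on $\bH$ of a projection that fixes $\bar X$, its range contains a nonzero null vector of $\cA$. Adding this vector to $\bar X$ gives a second fixed point of the one-stage iteration. The last row holds because $\bM$ contains subspaces of dimension $kr$.

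When $rN\ge kL$, the cascade saves a factor of order $\sqrt{L/r}$ uniformly over all scenes. When $r\ge\sqrt L$, the quadtree cascade recovers a fixed scene from the optimal $O(kr)$ measurements. Its squared error under noise is then $O(\sigma^2kr)$, the order attained by least squares with known projections. This regime is realistic: the Pavia experiment in~\cite{hydefuse} uses $L=93$ and $r=10$.

The order of the stages also matters. Putting the spectral stage first changes $D$ from $kL$ to $rN$ and leaves $d$ unchanged. Where Theorem~\ref{thm:lower} applies to both orders, their thresholds differ by a factor of order $\sqrt{kL/(rN)}$. The stage that retains fewer dimensions should come first.

For the sparse model, the term $k\sqrt L$ appears to be a computational limit. The following calculation, a standard use of the low-degree method~\cite{kunisky,luo}, is evidence for this. It is not a hardness proof.

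\begin{prop}
\label{prop:ld}
Let $\bar X=uv^\top/\sqrt{kL}$, where $u$ is the indicator of a uniform $k$-subset of $\{1,\dots,N\}$ and $v\in\{\pm1\}^L$ is independent and uniform. Let $\mathbb E_1$ refer to~\eqref{eq:model} with $\sigma=0$. Let $\mathbb E_0$ refer to $y\sim N(0,I/m)$ independent of $\cA$. If $k^2\le N$ and $m\le k\sqrt L/(2\Delta^{3/2})$, then every polynomial $f(\cA,y)$ of degree at most $\Delta$ satisfies
\[
(\mathbb E_1f-\mathbb E_0f)^2\le\frac{k^2}{N}\operatorname{Var}_0f .
\]
\end{prop}

\subsection{Tensors}

Let all $q\ge2$ stages be low-rank, with $n_j=n$ and $r_j=r$. Then~\eqref{eq:pnp} is iterative hard thresholding with the sequentially truncated higher-order SVD~\cite{goulart}, and
\[
D=rn^{q-1},\qquad h\asymp rn,\qquad p=r^q .
\]
By Theorem~\ref{thm:fixed}, this algorithm recovers any fixed tensor from $X_0=0$ with
\[
m\ge C\,(r^q+rn^{q/2}).
\]
If $r^{q-1}\le n$, Theorem~\ref{thm:upper} gives the same count for all tensors and initializations at once. These statements need no truncation assumption of the kind made in~\cite{rauhut}. They also remove the condition number from the counts in~\cite{han,tong,luo}.

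\subsection{Discussion}

Our setting differs from that of~\cite{hydefuse} in two ways. The measurements are Gaussian, and we make no claim for the blur-and-decimate operator used in fusion. The stages are hard projections whose guides are recomputed at every step, so $\cD$ is discontinuous. The iteration contracts towards the ground truth, but it is not a contraction between arbitrary pairs of points. With noise, we bound the error without proving that the iterates have a limit. Finally, Theorem~\ref{thm:lower} concerns monotone decrease of the error, and does not exclude eventual convergence below the threshold.

\section{Conclusion}

Under Gaussian measurements, a cascade of self-guided projections can be polynomially stronger than its stages and than combinations of the associated norms. The gain comes from the cancellation of error energy between subspaces of equal dimension. Uniformly over all scenes, it is governed by the geometric mean $\sqrt{Dd}$. For a fixed scene, only the complexity of the guides enters this mean. Extensions to soft kernel weights and to structured sensing operators remain open.

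\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:det}}

Let $\bar X\in\ran(P_1\cdots P_q)$ and $Z=\bar X+\Xi$, and let $Q_j$ be the selected projections. Put $B_j=Q_1\cdots Q_{j-1}(Q_j-P_j)$, $B=\sum_jB_j$ and $R=Q_1\cdots Q_q$. By~\eqref{eq:cascade},
\[
\ip{Z}{B_jZ}=\|Q_jZ_{j-1}\|^2-\|P_jZ_{j-1}\|^2\ge0 .
\]
Since $P_j\bar X=\bar X$, the sum $B\bar X$ telescopes to $b=(R-I)\bar X$. Also $\ip{\bar X}{b}=-\|b\|^2$. Expanding $\ip{Z}{BZ}\ge0$ gives
\[
\|b\|^2\le2\ip{b}{\Xi}+\ip{\Xi}{B\Xi}.
\]
The sum $E=b+R\Xi$ is orthogonal. Adding $\|R\Xi\|^2\le2\ip{R\Xi}{\Xi}$ proves the claim. \qed

\subsection{Three Auxiliary Lemmas}

\begin{lemma}
\label{lem:ent}
The sets $\cR$ and $\cB$ have entropy at most $Ch$ in the operator norm. The set of seeds has entropy at most $Ch$, and $\bS$ has entropy at most $Cd$.
\end{lemma}

\begin{proof}
The unit ball of an $s$-dimensional normed space has an $\epsilon$-net of size $(3/\epsilon)^s$. A net can be moved inside a subset by doubling its radius. Writing $P=UU^\top$ for type (ii) shows that each $\cP_j$ has entropy at most $Ch$. The sets $\cR$ and $\cB$ are $C$-Lipschitz images of products of these families.

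For the seeds, it remains to cover the unit vectors along $(I-Q_j)\bar X$. For type (i), there are at most $|\cP_j|$ of them. For type (ii), they lie in the linear space $\{TP_j\bar X:\ T\in\R^{n_j\times n_j}\}$, where $P_j\in\cP_j$ fixes $\bar X$. This space has dimension at most $n_jr_j$.

Every element of $\bS$ has the form $a\zeta+(U_1\otimes\cdots\otimes U_q)K$. Here $|a|\le1$, $K$ lies in the unit ball of $\R^{4^qp}$, and $U_j$ is an $n_j\times4r_j$ matrix of norm at most $1$. Indeed, take for $U_j$ an orthonormal basis of the sum of the four ranges in mode $j$, padded with zero columns. For type (i), at most $|\cP_j|^4$ such matrices are needed. Covering each factor gives the bound.
\end{proof}

\begin{lemma}
\label{lem:point}
Let $\bL$ be a fixed subspace of dimension at most $s$, and let $B$ be a fixed symmetric operator with $\tr B=0$. Let $W,W'\in\bL$ be random vectors that depend only on the restriction of $\cA$ to $\bL$. For $x\ge1$ and $u=s+x$, with probability at least $1-Ce^{-x}$,
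\[
|\ip{\cG W}{B\cG W'}|\le C\Big(1+\frac um\Big)\frac{\|B\|_F\sqrt x+\|B\|u}{m}\,\|W\|\|W'\| .
\]
\end{lemma}

\begin{proof}
By normalization and polarization, we may take $W=W'$ of unit norm. Let $\Pi$ project onto $\bL$, and put $\Pi^\perp=I-\Pi$. Condition on $\cA\Pi$. Then $\cG W$ has the law of $v+\alpha\Pi^\perp g/\sqrt m$, where $v=\Pi\cG W$ and $\alpha=\|\cA W\|$ are fixed. On the event of (F1),
\[
\|v\|^2\le C\frac um\Big(1+\frac um\Big),\qquad \alpha^2\le C\Big(1+\frac um\Big).
\]
The quadratic form has the law of
\[
\ip{v}{Bv}+\frac{2\alpha}{\sqrt m}\ip{\Pi^\perp Bv}{g}+\frac{\alpha^2}{m}\ip{g}{\Pi^\perp B\Pi^\perp g}.
\]
The first term is at most $\|B\|\|v\|^2$ in absolute value. By (F3), the second is at most $\|B\|(\|v\|^2+2\alpha^2x/m)$. For the third, apply (F2), noting that $|\tr(\Pi^\perp B\Pi^\perp)|=|\tr(\Pi B\Pi)|\le s\|B\|$.
\end{proof}

The next lemma is the usual chaining argument. We track the number of arguments, because it is unbounded in Proposition~\ref{prop:words}. A \emph{link} of a set is one of its elements or a difference of two of them.

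\begin{lemma}
\label{lem:chain}
Let $\cT_1,\dots,\cT_a$ be subsets of unit balls of finite-dimensional normed spaces, each of entropy at most $\kappa$, where $\kappa\ge1$. Let $\Phi$ be a random $a$-linear form, $\Omega$ an event, and $\Lambda>0$. Suppose that for all fixed links $z_i$ of $\cT_i$ and all $\lambda\ge a$,
\[
\mathbb P\Big(\Omega\cap\Big\{|\Phi(z_1,\dots,z_a)|>\Lambda\lambda^2\prod_i\|z_i\|\Big\}\Big)\le Ce^{-\lambda\kappa}.
\]
Then $|\Phi|\le16\cdot66^a\Lambda$ on $\cT_1\times\dots\times\cT_a$, on all of $\Omega$ except a set of probability at most $Ce^{-a\kappa}$.
\end{lemma}

\begin{proof}
Using $2^{-l}$-nets, write each element of $\cT_i$ as a sum of links of levels $l=0,1,\dots$. A link of level $l$ has norm at most $3\cdot2^{-l}$, and belongs to a fixed list of size at most $e^{2\kappa(l+1)}$.

For links of levels $l_1,\dots,l_a$, use $\lambda=4\sum_i(l_i+1)$. The total exceptional probability is at most
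\[
C\Big(\sum_{l\ge0}e^{-2\kappa(l+1)}\Big)^a\le Ce^{-a\kappa}.
\]
Outside the exceptional set, expand $\Phi$ by multilinearity. Since $\lambda\le4\prod_i(l_i+2)$,
\[
|\Phi|\le16\Lambda\Big(3\sum_{l\ge0}(l+2)^22^{-l}\Big)^a=16\cdot66^a\Lambda .\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:unif}}

For~\eqref{eq:rip}, apply Lemma~\ref{lem:chain} to $\ip{S}{\cG S'}$, with $\kappa=Cd$ and $\Omega$ the sure event. Fact (F1) on the span of two links, with $x=\lambda\kappa$, gives the hypothesis with $\Lambda=C\sqrt{d/m}$.

For~\eqref{eq:floor}, equip the operators with the norm
\[
\max\big\{\|B\|/q,\ \|B\|_F/(2q\eta\sqrt D)\big\}.
\]
The set $\cB_\eta$ lies in its unit ball. By~\eqref{eq:B}, links of $\cB$ are symmetric and traceless, and have rank at most $4qD$. On such links the new norm is at most $C\|B\|/\eta$. Hence $\cB_\eta$ and $\bS$ have entropy at most $\kappa=Cd\log(e/\eta)$.

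Apply Lemma~\ref{lem:point} on the span of two links of $\bS$, with $x=\lambda\kappa$. Since $m\ge d$, the form $\ip{\cG S}{B\cG S'}$ satisfies the hypothesis of Lemma~\ref{lem:chain} with
\[
\Lambda=C\log^2(e/\eta)\,(d+\eta\sqrt{Dd})/m .
\]
That lemma gives~\eqref{eq:floor}. \qed

\subsection{Proof of Proposition~\ref{prop:words}}

Let $\Omega$ be the event~\eqref{eq:rip}. It fails with probability at most $Ce^{-d}\le Ce^{-h}$. Fix $s,s'$. The expression $\ip{\cG W}{B\cG W'}$ is multilinear in $a=s+s'+3$ arguments: the two seeds, the $s+s'$ projections, and $B/q$. By Lemma~\ref{lem:ent}, these range over subsets of unit balls with entropy at most $\kappa=Ch$. Replace each argument by a fixed link, and keep the names $W,W'$ for the resulting vectors.

We first bound their norms. A seed is $\zeta$ or a difference of two elements of $\bM$, so a link $V$ of seeds lies in $\R\bS$. A link $R$ of $\cR$ is symmetric, and its range lies in $\R\bS$. On $\Omega$, therefore, $\|R\cG z\|\le\delta\|R\|\|z\|$ for all $z\in\R\bS$. By induction,
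\[
\|W\|\le\delta^s\|V\|\prod_{i=1}^s\|R^{(i)}\|,
\]
and similarly for $W'$.

Next, let $\bL$ be spanned by the two seed links and the ranges of the $s+s'$ projection links. This is a fixed subspace of dimension at most $2pa$. If $\Pi$ projects onto $\bL$, each $\cG$ inside $W$ and $W'$ can be replaced by $\Pi\cG\Pi=\Pi-(\cA\Pi)^*(\cA\Pi)$. So $W,W'\in\bL$ depend only on $\cA\Pi$, and Lemma~\ref{lem:point} applies.

For $x=\lambda\kappa$ and $\lambda\ge a$, we have $u\le C\lambda d$. The hypothesis of Lemma~\ref{lem:chain} therefore holds with
\[
\Lambda=C\delta^{s+s'}(d+\sqrt{Dh})/m,
\]
where $C$ does not depend on $s,s'$. Since $m\ge Cd$, we may assume that $66\delta\le1/4$. This gives the stated bound for the pair $(s,s')$, except with probability $Ce^{-(s+s'+3)\kappa}$. Summing over $s,s'$ completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:sud}}

Put $\ell=\log J$. Write $g=\sqrt{1-\epsilon^2}\,g_1+\epsilon g_2$, where $g_1,g_2$ are independent standard Gaussians and $\epsilon\le1/2$ is a small constant. With probability at least $0.9$, the vector $g_1$ has three properties:
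\begin{itemize}
\item $\|\Pi_ig_1\|^2\le2D$ for all $i$;
\item $\|(\Pi_i-\Pi_{i'})g_1\|^2\ge D/4$ for all $i\ne i'$;
\item $\|\Pi_ig_1\|^2\ge D-10\sqrt D$ for at least half of the indices.
\end{itemize}
The first two follow from (F2) and a union bound, since $\tr(\Pi_i-\Pi_{i'})^2\ge D/2$ and $\ell\le cD$. The third follows from the inequalities of Chebyshev and Markov.

Condition on such a $g_1$. By (F4) and (F3), with probability at least $0.9$, some index with the third property satisfies $\ip{\Pi_ig_1}{g_2}\ge c\sqrt{D\ell}$. By (F2), with probability at least $0.9$, all indices satisfy $\|\Pi_ig_2\|^2\ge D-C\sqrt{D\ell}$. So, with probability more than $1/2$,
\[
\max_i\|\Pi_ig\|^2-D\ge(c\epsilon-C\epsilon^2)\sqrt{D\ell}-10\sqrt D .
\]
For $\epsilon$ small and $\ell$ large, the right side is at least $c\sqrt{D\ell}$. The $1$-Lipschitz function $\max_i\|\Pi_ig\|$ thus has median at least $\sqrt D+c\sqrt\ell$. Now apply (F3) with $x$ a small multiple of $\ell$. \qed

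\subsection{Proof of Lemma~\ref{lem:pack}}

For a sparse mode, a unit vector in $\ran R$ is flat if its $r_j$ active slices have equal norms. For a low-rank mode, it is flat if its unfolding has $r_j$ equal nonzero singular values. This is possible because $r_j\le p/r_j$.

Consider either family, with rank $r$ on $\R^{n}$ and $n\ge4r$. A uniformly random member has mean overlap $r/n\le1/4$ with a fixed member. For coordinate projections, the overlap exceeds $1/2$ with probability at most
\[
\big(4(r/n)(1-r/n)\big)^{r/2}\le e^{-cr\log(en/r)},
\]
by Hoeffding's bound for the hypergeometric law. For the full family, this probability is at most $2e^{-cnr}$, by concentration on the orthogonal group~\cite{vershynin}. A maximal set with pairwise overlaps at most $1/2$ has size at least the reciprocal of this probability. In the same way, for large $p$, there are $e^{cp}$ unit vectors in $\R^p$ with squared inner products at most $1/2$.

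One of $p,h_1,\dots,h_q$ is at least $d/(q+2)$. There are three cases.
\begin{itemize}
\item If it is $h_1$, use a single $S_i$, and pack the $P'_i$ in the kernel of $P$ on $\R^{n_1}$. This kernel has dimension $n_1-r_1\ge4r_1$.
\item If it is $p$, use a single $P'_i$, and pack the $S_i$ in one $\ran R$ with first factor $P$.
\item If it is $h_j$ with $j\ge2$, use a single $P'_i$, and pack projections $P^{(i)}\in\cP_j$. Let $S_i$ be flat in mode $j$, with factors $P$ and $P^{(i)}$ in modes $1$ and $j$. Then $\ip{S_i}{S_{i'}}^2\le\|P^{(i')}S_i\|^2\le1/2$.
\end{itemize}
Discard pairs if necessary so that $J\le e^d$. \qed

\subsection{Proof of Proposition~\ref{prop:ld}}

Multiply $\cA$ and $y$ by $\sqrt m$, and expand $f$ in the orthonormal Hermite basis of the null law. For a standard Gaussian row $a$ and a unit vector $X$, the expectation $\mathbb E[H_\alpha(a)H_l(\ip{a}{X})]$ equals $\sqrt{l!/\alpha!}\,X^\alpha$ if $|\alpha|=l$, and vanishes otherwise. Let $\rho$ be the inner product of two independent copies of $\bar X$. Cauchy--Schwarz and the multinomial theorem give
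\[
(\mathbb E_1f-\mathbb E_0f)^2\le\operatorname{Var}_0f\sum_{1\le l\le\Delta/2}\binom{m+l-1}{l}\,\mathbb E\rho^l .
\]
Here $\rho=\ip{u}{u'}\ip{v}{v'}/(kL)$. The factorial moment of order $i\ge1$ of $\ip{u}{u'}$ is at most $(k^2/N)^i\le k^2/N$. Hence $\mathbb E\ip{u}{u'}^l\le l^lk^2/N$. Also $0\le\mathbb E\ip{v}{v'}^l\le(lL)^{l/2}$, and the binomial coefficient is at most $m^l$. The $l$th term is therefore at most $2^{-l}k^2/N$. \qed

\begin{thebibliography}{99}
\small
\bibitem{hydefuse} S. Kumar, Unni V. S., and K. N. Chaudhury, ``HyDeFuse: Provably convergent denoiser-driven hyperspectral fusion,'' arXiv:2509.02477, 2025.
\bibitem{sinha} A. Sinha, B. Kumar, C. D. Athalye, and K. N. Chaudhury, ``Linear convergence of plug-and-play algorithms with kernel denoisers,'' arXiv:2505.15318, 2025.
\bibitem{ssd} T. Mukherjee, A. Sinha, and K. N. Chaudhury, ``Trainable symmetric stochastic denoisers for convergent image reconstruction,'' arXiv:2612.45010.
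\bibitem{gavaskar} R. G. Gavaskar, C. D. Athalye, and K. N. Chaudhury, ``On exact and robust recovery for plug-and-play compressed sensing,'' \emph{Signal Process.}, 2023.
\bibitem{golbabaee} M. Golbabaee and P. Vandergheynst, ``Hyperspectral image compressed sensing via low-rank and joint-sparse matrix recovery,'' \emph{ICASSP}, 2012.
\bibitem{oymak} S. Oymak, A. Jalali, M. Fazel, Y. C. Eldar, and B. Hassibi, ``Simultaneously structured models with application to sparse and low-rank matrices,'' \emph{IEEE Trans. Inf. Theory}, 2015.
\bibitem{lee} K. Lee, Y. Wu, and Y. Bresler, ``Near-optimal compressed sensing of a class of sparse low-rank matrices via sparse power factorization,'' \emph{IEEE Trans. Inf. Theory}, 2018.
\bibitem{eisenmann} H. Eisenmann, F. Krahmer, M. Pfeffer, and A. Uschmajew, ``Riemannian thresholding methods for row-sparse and low-rank matrix recovery,'' \emph{Numer. Algorithms}, 2023.
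\bibitem{kummerle} C. K\"ummerle and J. Maly, ``Recovering simultaneously structured data via non-convex iteratively reweighted least squares,'' \emph{NeurIPS}, 2023.
\bibitem{bahmani} S. Bahmani and J. Romberg, ``Near-optimal estimation of simultaneously sparse and low-rank matrices from nested linear measurements,'' \emph{Inf. Inference}, 2016.
\bibitem{foucart} S. Foucart, R. Gribonval, L. Jacques, and H. Rauhut, ``Jointly low-rank and bisparse recovery: Questions and partial answers,'' \emph{Anal. Appl.}, 2020.
\bibitem{mu} C. Mu, B. Huang, J. Wright, and D. Goldfarb, ``Square deal: Lower bounds and improved relaxations for tensor recovery,'' \emph{ICML}, 2014.
\bibitem{rauhut} H. Rauhut, R. Schneider, and \v Z. Stojanac, ``Low rank tensor recovery via iterative hard thresholding,'' \emph{Linear Algebra Appl.}, 2017.
\bibitem{goulart} J. H. de M. Goulart and G. Favier, ``Low-rank tensor recovery using sequentially optimal modal projections in iterative hard thresholding,'' \emph{SIAM J. Sci. Comput.}, 2017.
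\bibitem{han} R. Han, R. Willett, and A. R. Zhang, ``An optimal statistical and computational framework for generalized tensor estimation,'' \emph{Ann. Statist.}, 2022.
\bibitem{tong} T. Tong, C. Ma, A. Prater-Bennette, E. Tripp, and Y. Chi, ``Scaling and scalability: Provable nonconvex low-rank tensor estimation from incomplete measurements,'' \emph{JMLR}, 2022.
\bibitem{luo} Y. Luo and A. R. Zhang, ``Tensor-on-tensor regression: Riemannian optimization, over-parameterization, statistical-computational gap and their interplay,'' \emph{Ann. Statist.}, 2024.
\bibitem{blumensath} T. Blumensath, ``Sampling and reconstructing signals from a union of linear subspaces,'' \emph{IEEE Trans. Inf. Theory}, 2011.
\bibitem{johnstone} I. M. Johnstone and A. Y. Lu, ``On consistency and sparsity for principal components analysis in high dimensions,'' \emph{J. Amer. Statist. Assoc.}, 2009.
\bibitem{zhangxia} A. Zhang and D. Xia, ``Tensor SVD: Statistical and computational limits,'' \emph{IEEE Trans. Inf. Theory}, 2018.
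\bibitem{vershynin} R. Vershynin, \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{kunisky} D. Kunisky, A. S. Wein, and A. S. Bandeira, ``Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio,'' arXiv:1907.11636, 2019.
\end{thebibliography}

\end{document}
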